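# THE EXACT HESSIAN CONDITION FOR CONVERSE DUALITY IN MULTIOBJECTIVE CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A properly efficient solution of the Wolfe type dual of a multiobjective control problem is shown to be primal feasible if, with one common sign, the control block of the Hessian of the Lagrangian is definite at every time and the whole Hessian is definite on a dense set of times. For two or more objectives, every other smooth path of symmetric matrices is realized, up to sign, as the Hessian at a properly efficient dual solution that is not primal feasible. The same characterization is obtained for the Mond-Weir type dual, provided that no strictly positive combination of the objective gradients vanishes identically. One converse duality theorem of Gulati, Husain and Ahmed is thereby sharpened, and the feasibility assertion of another is disproved. Problems with free boundary conditions and the static Wolfe dual are also treated.

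*Mathematics Subject Classification.* 90C46, 90C29, 49N15.

*Key words and phrases.* Proper efficiency, multiobjective control problems, converse duality, Legendre condition, free boundary conditions, static problems.

## 1. Introduction

The main step in a converse duality theorem is to show that a solution of the dual problem satisfies the primal constraints. For a single objective, results of this kind go back to Huard [5] and Mangasarian [7], and a nonsingular Hessian of the Lagrangian is enough. Mond and Hanson [8] and Mond and Smart [9] carried this over to control problems.

For several objectives, Gulati, Husain and Ahmed [3] state two converse theorems, each with a closed range hypothesis. Their Theorem 4.3, for the Wolfe type dual, assumes that the Hessian $H(t)$ is definite for all $t$. Their Theorem 6.3, for the Mond-Weir type dual, is given without proof. It assumes that $H(t)$ is nonsingular and that the objective gradients are linearly independent. Later converse theorems, such as those in [6, 10], also give sufficient conditions. We know of no earlier determination of the Hessians for which the conclusion holds.

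In this paper we show that, for at least two objectives and smooth $H$ taken up to sign, the exact condition is the following: with one common sign, $H_{uu}(t)$ is definite for every $t$, and $H(t)$ is definite on a dense set. For the Mond-Weir type dual we also assume that no strictly positive combination of the objective gradients vanishes identically.

Thus, with one state and one control on $[0,1]$, the Hessian $\operatorname{diag}(t^2,1)$ forces primal feasibility, while $\operatorname{diag}(1,t^2)$ and $\operatorname{diag}(-1,1)$ do not. The Hessian may be singular on a nowhere dense set of nearly full measure, but its control block may not be singular at even one instant. For the Wolfe type dual with one objective, all three of these Hessians force feasibility of piecewise smooth solutions (Remark 4.1).

The sufficiency proof uses the familiar device of Fritz John conditions for the dual [1, 3]. We derive these conditions directly, so no closed range hypothesis is needed. The main work is the construction of a counterexample for every other smooth $H$, up to sign. The counterexamples have controllable affine dynamics and a solvable primal problem, and their dual solutions are global. One of them disproves the first assertion of [3, Theorem 6.3].

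## 2. Preliminaries and the multiobjective control problem

Let $I=[a,b]$, $n,r\ge1$ and $N=n+r$. We split $v\in\mathbb R^N$ as $(v^x,v^u)\in\mathbb R^n\times\mathbb R^r$. A *path* is a function $w=(x,u):I\to\mathbb R^N$ with $x$ continuous and piecewise $C^1$ and $u$ piecewise continuous. In particular, paths are bounded. At a jump, pointwise conditions refer to both one-sided limits.

Smooth means $C^\infty$, integrals are over $I$, and vector inequalities are componentwise. We write $e=(1,\dots,1)^T\in\mathbb R^p$, and $e_1$ for a first coordinate vector. The gradient in $w$ is $\nabla$, and $h_w,g_w$ are Jacobian matrices.

Let $f,h,g$ be $C^2$ functions of $(t,w)$ with values in $\mathbb R^p,\mathbb R^n,\mathbb R^m$. The problems of [3] are as follows.

**Primal (CP):** Minimize $J(w)=\int f(t,w)\,dt$ subject to
$$x(a)=\alpha,\qquad x(b)=\beta,\tag{1}$$
$$\dot x=h(t,w),\qquad g(t,w)\ge0,\qquad t\in I.\tag{2}$$

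Its feasible set is denoted by $K$. The dual variable is $q=(w,z,y,\lambda)$, where $z$ is continuous and piecewise $C^1$ and $y$ is piecewise continuous. Nothing below changes if $y$ is required to be piecewise smooth, as in [3]. Put
$$\ell=\lambda^Tf-z^Th-y^Tg,\qquad S(q)=\int\big[z^T(h-\dot x)+y^Tg\big]dt,$$
and consider the constraints
$$\nabla\ell=(\dot z,0),\qquad y\ge0\quad(t\in I),\qquad \lambda>0.\tag{3}$$

**Wolfe Dual (WCD):** Maximize $W(q)=J(w)-S(q)e$ subject to (1), (3) and $e^T\lambda=1$.

**Mond-Weir Dual (MCD):** Maximize $J(w)$ subject to (1), (3) and $S(q)\le0$.

We use Geoffrion's definition in the following equivalent form.

**Definition 2.1** ([2]). A feasible point $q^0$ is *properly efficient* for the maximization of $\Phi$ if there is $M>0$ such that, for every feasible $q$, the vector $Y=\Phi(q)-\Phi(q^0)$ satisfies
$$\max_iY_i\le M\max_j(-Y_j).\tag{4}$$
For minimization, $\Phi$ is replaced by $-\Phi$.

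Inequality (4) persists when components of $Y$ are decreased. A point that maximizes $\xi^T\Phi$ for some $\xi>0$ is properly efficient, with $M=e^T\xi/\min_i\xi_i$.

At a dual feasible point $q^0=(w^0,z^0,y^0,\lambda^0)$, the *Hessian* is $H(t)=\nabla^2\ell$, and $H_{uu}$ is its lower right $r\times r$ block. The *gradient matrix* is $F(t)=(\nabla f^1,\dots,\nabla f^p)$. Both are evaluated along $q^0$.

**Definition 2.2.** $H$ satisfies **(D)** if there is a sign $\sigma\in\{1,-1\}$ such that

(i) $\sigma H_{uu}(t)$ is positive definite for every $t\in I$, and

(ii) $\sigma H(t)$ is positive definite for all $t$ in a dense subset of $I$.

$F$ satisfies **(P)** if there is no constant vector $\xi>0$ with $F\xi\equiv0$.

## 3. Necessary optimality conditions for the dual problems

In this section $h,g$ and their derivatives are evaluated along $q^0$.

**Proposition 3.1** (Fritz John type necessary conditions). *Let $q^0$ be properly efficient for (WCD) or (MCD), and let $H_{uu}(t)$ be nonsingular for all $t$. Then there are a path $\rho$ and a nonzero pair $(\xi,\mu)\in\mathbb R^p\times\mathbb R$, with $\mu\ge0$ and with $\xi>0$ or $\xi=0$, such that, for $\nu=\xi-\mu\lambda^0$,*
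$$H\rho+F\nu=0,\tag{5}$$
$$\dot\rho^x=h_w\rho+\mu(h-\dot x^0),\tag{6}$$
$$\mu g+g_w\rho\ge0,\qquad y^{0T}(\mu g+g_w\rho)=0,\tag{7}$$
$$\int\rho^TH\rho\,dt=0.\tag{8}$$
*For (WCD), $\mu>0$.*

*Proof.* **Step 1: feasible curves.** Call $(\delta x,\delta y,\delta\lambda)$ a *variation* if $\delta x$ is smooth with compact support in $(a,b)$ and $\delta y=\eta+\tau y^0$, with $\eta\ge0$ smooth and $\tau\in\mathbb R$. For (WCD) we also require $e^T\delta\lambda=0$. The variations form a convex cone.

Given a variation, put
$$(x,y,\lambda)=(x^0,y^0,\lambda^0)+\varepsilon(\delta x,\delta y,\delta\lambda).$$
Divide $I$ into finitely many closed intervals on which $u^0,y^0,\dot x^0,\dot z^0$ extend continuously. On each of them, the implicit function theorem and compactness solve $\ell_u=0$ as $u=U(t,z,\varepsilon)$ near $u^0(t)$, for $(z,\varepsilon)$ near $(z^0(t),0)$. The function $U$ and its derivatives in $(z,\varepsilon)$ are continuous.

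Substitute $U$ into $\dot z=\ell_x$ and integrate backwards from $z(b)=z^0(b)$. This gives a curve $q^\varepsilon$ through $q^0$, of class $C^1$ in the uniform norm, that satisfies (1) and (3) for small $\varepsilon\ge0$. Its derivative at $\varepsilon=0$ satisfies
$$H\delta w+F\delta\lambda-h_w^T\delta z-g_w^T\delta y=(\delta\dot z,0),\qquad\delta z(b)=0.\tag{9}$$
These equations determine $(\delta u,\delta z)$ as a linear function of the variation. Also $\delta J=\int F^T\delta w\,dt$, and integration by parts together with (3) gives
$$\delta S=\lambda^{0T}\delta J+\int\big[\delta z^T(h-\dot x^0)+\delta y^Tg\big]dt.\tag{10}$$

**Step 2: an identity.** Take arbitrary $\xi\in\mathbb R^p$, $\mu\in\mathbb R$ and $\gamma\in\mathbb R^n$, and put $\nu=\xi-\mu\lambda^0$. Since $H_{uu}$ is invertible, the equations $(H\rho+F\nu)^u=0$, (6) and $\rho^x(a)=\gamma$ define a unique path $\rho$. Multiplying (9) by $\rho$ and integrating by parts, we obtain
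$$\int\big[\rho^TH\delta w+\rho^TF\delta\lambda+\mu\,\delta z^T(h-\dot x^0)-\delta y^Tg_w\rho\big]dt=-\gamma^T\delta z(a).$$
Combined with (10), this yields
$$\begin{aligned}&\xi^T\delta J-\mu\,\delta S-\gamma^T\delta z(a)\\&\qquad=\int\big[\delta x^T(H\rho+F\nu)^x+\rho^TF\delta\lambda-\delta y^T(\mu g+g_w\rho)\big]dt.\end{aligned}\tag{11}$$

**Step 3: separation.** As in Henig's approach [4], we enlarge the ordering cone. The open convex cone
$$\mathcal C=\{Y:\ e^TY+pMY_j>0\text{ for all }j\}$$
contains the coordinate vectors, and none of its elements satisfies (4). A nonzero linear form that is nonnegative on $\mathcal C$ is positive there, so its coefficients are positive.

For (WCD), the convex cone of all $\delta J-(\delta S)e$ misses $\mathcal C$. For (MCD), the convex cone of all $(\delta J,-\delta S)$ misses $\mathcal C\times(0,\infty)$. Otherwise $q^\varepsilon$ would be feasible and would violate (4) for small $\varepsilon>0$. Separation gives $(\xi,\mu)$ as in the statement, with
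$$\xi^T\delta J-\mu\,\delta S\le0\tag{12}$$
for every variation. For (WCD) we have $\mu=e^T\xi>0$, and hence $e^T\nu=0$.

Now use (11) with $\gamma=0$. Varying $\delta x$ gives (5). The choices $\delta y=\eta$ and $\delta y=\pm y^0$ give (7). The choices $\delta\lambda=\pm\nu$ give $\int\rho^TF\nu\,dt=0$, which is (8) by (5). □

Because $\lambda$ is constant in time, (8) is a single integral relation. The pointwise relation used in [3, (22)] is not available in general.

## 4. Wolfe type converse duality

**Theorem 4.1** (Converse duality). *Let $q^0$ be a properly efficient solution of (WCD) whose Hessian satisfies (D). Then $w^0\in K$ and $W(q^0)=J(w^0)$. If, in addition, the functionals*
$$\int\lambda^{0T}f\,dt,\qquad-\int z^{0T}(h-\dot x)\,dt,\qquad-\int y^{0T}g\,dt\tag{13}$$
*are convex, or are invex with common kernels in the sense of [3], then $w^0$ is properly efficient for (CP).*

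*Proof.* By piecewise continuity, $\sigma H$ is positive semidefinite everywhere. Hence (8) gives $\rho^TH\rho\equiv0$. So $\rho$ vanishes on a dense set, and therefore everywhere. Since $\mu>0$, relations (6) and (7) give (2) and $S(q^0)=0$.

Under the additional hypothesis, the weak duality inequality [3, (12)] states that $\lambda^{0T}J(w)\ge\lambda^{0T}W(q^0)$ for all $w\in K$. Thus $w^0$ minimizes $\lambda^{0T}J$ on $K$. □

**Theorem 4.2** (Realization of every other Hessian). *Let $p\ge2$, and let $H$ be a smooth function from $I$ to the symmetric $N\times N$ matrices that violates (D). If $H(t)$ is negative semidefinite for all $t$, replace $H$ by $-H$. Then there is a problem (CP) with smooth data, $\alpha=\beta=0$, $g\equiv1$ and controllable dynamics $\dot x=B(t)u+c(t)$, such that*

(i) *(CP) has a properly efficient solution;*

(ii) *(WCD) has a properly efficient solution $q^0=(0,0,0,\lambda^0)$ with Hessian $H$, and $0\notin K$;*

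(iii) *if $H$ is positive semidefinite everywhere, then $\lambda^{0T}f=\frac12w^THw$, so the functionals (13) are convex; otherwise each $f^i$ is a coercive quartic polynomial in $w$.*

*Proof.* It suffices to treat $p=2$. For larger $p$ we repeat $f^2$ and divide its weight among the copies, which does not affect (4). Put
$$s=\lambda_1-\lambda_2\in(-1,1),\quad\lambda^0=(\tfrac12,\tfrac12),\quad\langle v,w\rangle=\int v^THw\,dt,\quad Lw=\dot x-Bu.$$

In each case below we choose $B$ and a smooth path $\rho$ with $\rho^x(a)=\rho^x(b)=0$ and $c:=L\rho\not\equiv0$. Then $\rho\in K$ and $0\notin K$. The two integrands will vanish at $w=0$, and their mean will be $\frac12w^THw+O(|w|^3)$. Hence $q^0$ is dual feasible, its Hessian is $H$, and $W(q^0)=0$.

Controllability means that $\int BB^Tdt$ is positive definite. Every open interval supports a smooth controllable matrix $B_0$: put $n$ bump functions with disjoint supports in its first column, and zeros elsewhere.

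Let $q$ be any feasible point of (WCD). Then $\nabla(\lambda^Tf)=(\dot z,B^Tz)$. For every path $\kappa$ with $\kappa^x(a)=\kappa^x(b)=0$, it follows that
$$\int\nabla(\lambda^Tf)^T\kappa\,dt=-\int z^TL\kappa\,dt.\tag{14}$$
Take $\kappa=\rho-w$, for which $L\kappa=h-\dot x$. Since $y\ge0$, we get
$$W_i(q)\le\int\big[f^i+\nabla(\lambda^Tf)^T(\rho-w)\big]dt.\tag{15}$$
In formulas for $f^{1,2}$, the upper sign belongs to $f^1$.

**Case 1: the eigenvalues of $H$ take both signs on $I$.**

Choose distinct $t_\pm\in(a,b)$ and vectors $v_\pm$ with $\pm v_\pm^TH(t_\pm)v_\pm>0$. As $N\ge2$, there is a smooth nowhere vanishing path that equals $v_\pm$ at $t_\pm$ and whose state part vanishes at $a$ and $b$ but not identically. Multiplying it by positive smooth functions concentrated near $t_+$ or $t_-$ gives both signs of the quadratic form $\langle\cdot,\cdot\rangle$. A suitable convex combination of these two multipliers, followed by scaling, gives a path $\rho$ with
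$$\langle\rho,\rho\rangle=0,\qquad|\rho|\ge1,\qquad H\rho\not\equiv0,\qquad\rho^x\not\equiv0.$$

Fix $t_1$ with $\dot\rho^x(t_1)\ne0$. Take disjoint open intervals $\Omega,\Omega'\subset(a,b)\setminus\{t_1\}$ with $H\rho\not\equiv0$ on $\Omega$, and a controllable $B_0$ supported in $\Omega'$. We choose $B$ and a smooth $\kappa$ supported in $\Omega$ such that
$$L\kappa=0,\qquad\langle\rho,\kappa\rangle=1.$$

- If $(H\rho)^u\not\equiv0$ on $\Omega$, take $B=B_0$ and a suitable $\kappa=(0,\kappa^u)$.
- Otherwise choose $\kappa^x$ with $\int(\kappa^x)^T(H\rho)^xdt=1$. Let $\kappa^u$ equal $e_1$ on the support of $\kappa^x$, and put $B=B_0+\dot\kappa^xe_1^T$.

In both situations $B$ is controllable and $c(t_1)\ne0$.

For a constant $A\ge1$, define
$$R=|w|^2\big(3|w|^2-4\rho^Tw\big),\qquad f^{1,2}=\tfrac12w^THw+AR\mp2\rho^THw.\tag{16}$$
Writing $j=\rho^Tw$, we have
$$\begin{aligned}R+\nabla R^T(\rho-w)&=-4|\rho|^2|w|^2-8j^2+20j|w|^2-9|w|^4\\&\le-\tfrac14\big(|w|^2+|w|^4\big).\end{aligned}\tag{17}$$
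The inequality follows from $4|\rho|^2|w|^2\ge\frac12|w|^2+\frac72j^2$ and $20j|w|^2\le\frac{23}2j^2+\frac{200}{23}|w|^4$.

Let $E=\int(|w|^2+|w|^4)\,dt$, and let $C$ denote constants independent of $A$ and $q$. Equation (14) gives
$$2s=\langle w,\kappa\rangle+A\int\nabla R^T\kappa\,dt.$$
Since $|\nabla R|\le C(|w|^2+|w|^4)$, we obtain $|s|\le C(\sqrt E+AE)$. Use this bound when $AE\le1$, and $|s|<1$ when $AE>1$. In either case $|s|\le C\sqrt{AE}$. Now (15), (17) and $\langle\rho,\rho\rangle=0$ give
$$\tfrac34W_1+\tfrac14W_2\le-\tfrac12\langle w,w\rangle+2s\langle\rho,w\rangle-\tfrac A4E\le\big(C\sqrt A-\tfrac A4\big)E.$$
For large $A$ the right side is nonpositive for every feasible $q$. This proves (ii).

For (i), observe that
$$R(t,w)-R(t,\rho)=\big(|w|^2-|\rho|^2\big)^2+2|w|^2|w-\rho|^2\ge\tfrac14|w-\rho|^2.$$
Here the first term gives the bound if $|w|\le\frac12$, and the second gives it otherwise. Up to a function of $t$ alone,
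$$\tfrac34f^1+\tfrac14f^2=\tfrac12(w-\rho)^TH(w-\rho)+AR.$$
For $A\ge2\max_t\|H(t)\|$ this is minimized pointwise at $\rho$. Hence $\rho$ is properly efficient for (CP).

**Case 2: $H$ is positive semidefinite, and singular throughout some interval.**

On a small subinterval $\Omega$ the rank of $H$ is constant. There is therefore a smooth $\rho\not\equiv0$ supported in $\Omega$ with $H\rho=0$. Take a controllable $B_0$ supported in a second, disjoint interval. Put $B=B_0$ if $\rho^x\not\equiv0$, and $B=B_0+e_1(\rho^u)^T$ otherwise. Then $c\not\equiv0$.

Let $\kappa=(0,\kappa^u)\not\equiv0$ be smooth and supported in a third interval, disjoint from the other two. Then $L\kappa=0$.

If $\langle\kappa,\kappa\rangle=0$, then $H\kappa=0$, and we take
$$f^{1,2}=\tfrac12w^THw\pm\kappa^Tw.$$
Equation (14) gives $s=0$, and (15) gives $W_1+W_2\le-\langle w,w\rangle\le0$.

Otherwise normalize $\langle\kappa,\kappa\rangle=1$ and take
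$$f^{1,2}=\tfrac12w^THw\mp\kappa^THw.$$
Equation (14) gives $\langle w,\kappa\rangle=s$, so $s^2\le\langle w,w\rangle$. By (15),
$$W_{1,2}\le-\tfrac12\langle w,w\rangle+s^2\mp s\le\tfrac12s^2\mp s.$$
Both components are at most $\frac32|s|$, and one of them is at most $-\frac12|s|$. Thus (4) holds with $M=3$.

In both subcases $\rho$ minimizes $J_1+J_2=\langle w,w\rangle$, which proves (i).

**Case 3: $H$ is positive semidefinite, and nonsingular on a dense set.**

Since (D) fails, there are $t_0\in I$ and a unit vector $k=(0,k^u)$ with $k^TH(t_0)k=0$. By semidefiniteness, $H(t_0)k=0$. We use this one instant to make $\lambda^0$ the only feasible weight.

Take an open interval $\Omega$ on whose closure $H$ is positive definite. Choose a controllable $B$ and a smooth $\zeta\not\equiv0$ with values in $\mathbb R^n$, both supported in $\Omega$. Put $\rho=H^{-1}(\dot\zeta,B^T\zeta)$ on $\Omega$, and $\rho=0$ elsewhere. For every path $\kappa$,
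$$\langle\rho,\kappa\rangle=-\int\zeta^TL\kappa\,dt.$$
Taking $\kappa=\rho$ shows that $c\not\equiv0$. Taking $\kappa=w-\rho$ shows that $\rho$ minimizes $\langle w,w\rangle$ over $K$.

Let $\Pi w=w-(k^Tw)k$ and $\omega(t)=k^TH(t)k$. Define $\phi(t)=H(t)k/(t-t_0)$ if $t_0<b$, and $\phi(t)=H(t)k/(t_0-t)$ if $t_0=b$. This function extends smoothly to $t_0$. Let $\chi\ge0$ be smooth, equal to $1$ near $t_0$ and equal to $0$ on $\Omega$. Set
$$G=-2\rho^THw+\chi\big(\phi^Tw-\exp(-k^Tw)\,|\Pi w|^2\big),\qquad f^{1,2}=\tfrac12w^THw\pm G.$$
Then $J_1+J_2=\langle w,w\rangle$, so (i) holds.

Outside $\Omega$ both $B$ and $\rho$ vanish. There the component of (3) along $k$ reads
$$k^THw+s\chi\big(\phi^Tk+\exp(-k^Tw)\,|\Pi w|^2\big)=0.\tag{18}$$
Suppose that $s\ne0$. Semidefiniteness gives $|Hk|^2\le\|H\|\,\omega$. Since $w$ is bounded,
$$|k^THw|\le C\big(\omega+\sqrt\omega\,|\Pi w|\big),\qquad\exp(-k^Tw)\ge c_0>0,$$
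where the constants may now depend on $q$. On a punctured one-sided neighbourhood of $t_0$ we have $\chi=1$ and $\phi^Tk=\omega/|t-t_0|$. Dividing (18) by $s$, we find there that
$$\frac{\omega}{|t-t_0|}\le C'\omega+C'\sqrt\omega\,|\Pi w|-c_0|\Pi w|^2\le C''\omega.$$
This is impossible, because $\omega>0$ on a dense set. Hence $s=0$.

Now (18) gives $k^THw=0$ outside $\Omega$, so $\chi\phi^Tw=0$ for $t\ne t_0$. Therefore $\int G\,dt\le-2\langle\rho,w\rangle$, and (15) yields
$$\tfrac34W_1+\tfrac14W_2\le\tfrac12\langle w,w\rangle+\tfrac12\int G\,dt+\langle w,\rho-w\rangle\le-\tfrac12\langle w,w\rangle\le0.$$
This proves (ii).

The three cases are exhaustive, and (iii) is evident from the formulas. □

Since (D) is unchanged when $H$ is replaced by $-H$, the two theorems give the following characterization.

**Corollary 4.1.** *Let $p\ge2$ and let $H$ be smooth and symmetric. The following are equivalent.*

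(a) *$H$ satisfies (D).*

(b) *In every problem (CP) with $p$ objectives, every properly efficient solution of (WCD) with Hessian $H$ or $-H$ has $w^0\in K$.*

A single degenerate instant can cause failure even in a convex linear-quadratic problem.

**Example 4.1.** On $[0,1]$ let $\dot x=u_1+1$, $x(0)=x(1)=0$, $g\equiv1$ and
$$f^{1,2}=\tfrac12\big(x^2+u_1^2+t^2u_2^2\big)\pm(2u_1+u_2).$$
The Hessian $\operatorname{diag}(1,1,t^2)$ is positive definite for $t>0$. The dual constraint $t^2u_2+s=0$ forces $s=0$ and $u_2=0$. With $\rho=(0,-1,0)$, inequality (15) gives $3W_1+W_2\le-2\langle w,w\rangle\le0$. Hence $(0,0,0,\lambda^0)$ is properly efficient for (WCD), with value $(0,0)$. On $K$, however, $\int u_1\,dt=-1$, and so $J_1+J_2\ge1$.

**Remark 4.1.** The restriction $p\ge2$ is essential. Let $p=1$, and let $q^0$ solve (WCD) with $u^0,y^0$ piecewise $C^1$. If $H$ is nonsingular on a dense set, the classical argument applies locally in time.

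Indeed, take an open interval on which $w^0,y^0$ are $C^1$ and $H$ is nonsingular. Perturb $z^0$ and $y^0$ there in smooth compactly supported directions $\delta z$ and $\delta y\ge0$, and solve $\nabla\ell=(\dot z,0)$ for $w$. By (10),
$$0\ge\delta W=-\int\big[\delta z^T(h-\dot x^0)+\delta y^Tg\big]dt.$$
Thus (2) holds on a dense set, and so $w^0\in K$.

**Remark 4.2.** Corollary 4.1 concerns hypotheses on $H$ alone. When $H_{uu}$ is nonsingular everywhere, the linearization of the equality in (3) maps the pairs $(\delta u,\delta z)$ onto all piecewise continuous functions. In those cases our examples satisfy the closed range hypothesis of [3], with this target space. We make no such claim when $H_{uu}$ is singular somewhere.

## 5. Multiobjective control problem with free boundary conditions

The problems (CPF), (WCDF) and (MCDF) of [3] are obtained by deleting (1) and imposing $z(a)=z(b)=0$ in the duals.

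**Theorem 5.1.** *Under (D), the conclusion of Proposition 3.1 holds for (WCDF) and (MCDF). Theorems 4.1 and 4.2 and Corollary 4.1 hold for (CPF) and (WCDF).*

*Proof.* The curves of Step 1 preserve $z(b)=0$, so it remains to arrange $z(a)=0$. Suppose that $\gamma^T\delta z(a)=0$ for all variations $(\delta x,0,0)$. Identity (11) with $\xi=0$ and $\mu=0$ gives $H\rho=0$. By (D), $\rho=0$, and hence $\gamma=0$. There are therefore variations $v_1,\dots,v_n$ of this form whose vectors $\delta z(a)$ form a basis of $\mathbb R^n$.

Let $v$ be any variation with $\delta z(a)=0$, and apply Step 1 to $\varepsilon v+\sum_j\theta_jv_j$. The implicit function theorem gives $\theta(\varepsilon)=o(\varepsilon)$ for which $z(a)=0$. Step 3 then yields (12) for all such $v$.

Choose $\gamma$ so that the left side of (11) vanishes on $v_1,\dots,v_n$. Every variation differs from one with $\delta z(a)=0$ by a linear combination of the $v_j$. Hence the left side of (11) is nonpositive for all variations, and (5)–(8) follow as before. The proof of Theorem 4.1 now applies, with weak duality as in [3, Section 5].

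In the proof of Theorem 4.2, identity (14) now holds for every path, because $z(a)=z(b)=0$. The arguments for primal optimality of $\rho$ did not use (1). The same constructions therefore apply. □

## 6. Mond-Weir type converse duality

**Theorem 6.1** (Converse duality). *Let $q^0$ be a properly efficient solution of (MCD) that satisfies (D) and (P). Then $w^0\in K$ and $S(q^0)=0$. If the functionals (13) satisfy the additional hypothesis of Theorem 4.1, then $w^0$ is properly efficient for (CP).*

*Proof.* As in Theorem 4.1, $\rho=0$, so (5) gives $F\nu=0$. If $\mu=0$, then $\nu=\xi>0$, contrary to (P). Thus $\mu>0$, and (6) and (7) give the first assertion. After division of $(z^0,y^0,\lambda^0)$ by $e^T\lambda^0$, the point is feasible for (WCD). The second assertion then follows as in Theorem 4.1. □

**Theorem 6.2** (Realization of every other Hessian). *Theorem 4.2 holds with (MCD) in place of (WCD) and with $q^0=(0,\zeta,0,\lambda^0)$ for a smooth $\zeta$, except that $\lambda^{0T}f$ acquires a term linear in $w$. The gradient matrix at $q^0$ satisfies (P). For $p=2$, one of the pairs $\{f_x^1,f_x^2\}$ and $\{f_u^1,f_u^2\}$ is linearly independent as a pair of functions on $I$.*

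*Proof.* Start from the problem of Theorem 4.2. Choose a smooth $\zeta$ with $\int\zeta^Tc\,dt=0$, and add $\dot\zeta^Tx+\zeta^TBu$ to every integrand. Each $J_i$ increases by
$$-\int\zeta^TLw\,dt=\int\zeta^T(h-\dot x)\,dt.$$
Thus $J$ is unchanged on $K$. Moreover, $z\mapsto z+\zeta$ maps the old Wolfe feasible set onto the new one and preserves $W$.

The point $q^0=(0,\zeta,0,\lambda^0)$ is therefore properly efficient for the new (WCD). It has $S(q^0)=0$, so it is feasible for (MCD) and $J(0)=W(q^0)$. Every feasible point of (MCD) becomes Wolfe feasible after normalization of its multipliers, and it then satisfies $J\le W$. Since (4) persists when $Y$ is decreased, $q^0$ is properly efficient for (MCD).

In each construction of Theorem 4.2, $d=\nabla f^1(\cdot,0)=-\nabla f^2(\cdot,0)$ is not identically zero. The new gradients are $(\dot\zeta,B^T\zeta)\pm d$. Restrict $\zeta$ further to have compact support in $(a,b)$. The maps $\zeta\mapsto\dot\zeta$ and $\zeta\mapsto B^T\zeta$ still have infinite-dimensional ranges.

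If $d^x\not\equiv0$, choose $\zeta$ with $\dot\zeta\notin\mathbb Rd^x$. Otherwise $d^u\not\equiv0$, and we choose $\zeta$ with $B^T\zeta\notin\mathbb Rd^u$. This gives the stated independence, and hence (P) for every $p\ge2$. □

Consequently, Corollary 4.1 holds for the solutions of (MCD) that satisfy (P). Theorems 6.1 and 6.2 also hold for (MCDF), by Theorem 5.1 and the compact support of $\zeta$.

**Example 6.1.** Let $I=[0,\pi]$, $w=(x,u_1,u_2)$, $g\equiv1$ and
$$\dot x=u_2+\sqrt2\cos t,\qquad x(0)=x(\pi)=0.$$
With $\rho=(\sqrt2\sin t,1,0)$ and $R$ as in (16), put
$$f^{1,2}=\tfrac12\big(u_1^2+u_2^2-x^2\big)+u_2+AR\mp2\big(u_1-\sqrt2\,x\sin t\big).$$
Here $H=\operatorname{diag}(-1,1,1)$, $|\rho|\ge1$ and $\langle\rho,\rho\rangle=0$. A multiple $\kappa$ of $(\sin t,0,\cos t)$ satisfies $L\kappa=0$ and $\langle\rho,\kappa\rangle=1$. The estimates of Case 1 therefore apply, and so does the shift in the proof of Theorem 6.2 with $\zeta\equiv1$.

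For large $A$, the point $w=0$, $z=1$, $y=0$, $\lambda=(\frac12,\frac12)$ is thus properly efficient for (MCD). Its Hessian is nonsingular, and the vectors $f_u^{1,2}=(\mp2,1)$ are linearly independent at every $t$. The linearized equality constraints are surjective by Remark 4.2. Nevertheless $w=0$ violates the state equation. Hence the first assertion of [3, Theorem 6.3] is false.

Condition (P) is weaker than the linear independence assumed in [3]. For smooth $F$ and $p\ge2$ it cannot be weakened further, whatever the smooth Hessian.

**Proposition 6.1.** *Let $p\ge2$, let $H$ be smooth and symmetric, and let $F$ be a smooth $N\times p$ matrix function that violates (P). Then there is a problem with $K\ne\emptyset$ for which (MCD) has a properly efficient solution with Hessian $H$, gradient matrix $F$ and $w^0\notin K$.*

*Proof.* Let $F\xi\equiv0$ with $\xi>0$. Choose $\lambda^0>0$ not proportional to $\xi$, and $\theta\in\mathbb R^p$ with $\xi^T\theta=0$ and $\lambda^{0T}\theta=1$. Put
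$$f=F^Tw+\tfrac12(w^THw)\theta,\qquad h=e_1(F\lambda^0)^Tw+c(t),\qquad g\equiv1,\qquad\alpha=\beta=0.$$
Define $c$ by requiring $(\bar x,0)\in K$, where $\bar x\not\equiv0$ is smooth and vanishes at $a$ and $b$. Uniqueness for linear differential equations gives $c\not\equiv0$, so $0\notin K$.

After changing the sign of $\bar x$ if necessary, we have $\int e_1^Tc\,dt\le0$. Then $(0,e_1,0,\lambda^0)$ is feasible for (MCD) and has the prescribed $H$ and $F$. It is properly efficient because $\xi^TJ\equiv0$. □

## 7. Mathematical programming

Consider the static pair of [3], with $x\in\mathbb R^n$.

**Primal (SP):** Minimize $f(x)$ subject to $h(x)=0$ and $g(x)\ge0$.

**Wolfe Dual (WSD):** Maximize $W=f(x)-[z^Th(x)+y^Tg(x)]e$ subject to $\nabla\ell=0$, $y\ge0$, $\lambda>0$ and $e^T\lambda=1$.

**Theorem 7.1.** *Let $p\ge2$ and let $H$ be a symmetric $n\times n$ matrix. Then $H$ is definite if and only if, in every problem (SP) with $p$ objectives, every properly efficient solution of (WSD) with Hessian $H$ or $-H$ is primal feasible.*

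*Proof.* Sufficiency is the static form of the argument in [3]. If $H$ is definite, solve $\nabla\ell=0$ locally for $x$ in terms of $(z,y,\lambda)$. Separation gives $\xi>0$ with $\xi^T\delta W\le0$ whenever $\delta y\ge0$ and $e^T\delta\lambda=0$. With $\mu=e^T\xi$, $\nu=\xi-\mu\lambda^0$ and $\rho=-H^{-1}F\nu$, we have
$$\xi^T\delta W=\rho^TF\delta\lambda-\delta z^T(\mu h+h_x\rho)-\delta y^T(\mu g+g_x\rho).$$
The choices $\delta\lambda=\pm\nu$ give $\rho^TH\rho=0$. Hence $\rho=0$, and then $h=0$ and $g\ge0$.

For necessity, take $h=\rho^Tx-1$ and $g\equiv1$, where $\rho$ is a unit vector. Then $x=0$ is infeasible, and (15) holds with the integral deleted.

If $H$ is indefinite, choose $\rho$ with $\rho^TH\rho=0$ and $H\rho\ne0$. The vector $\kappa=H\rho/|H\rho|^2$ satisfies $\rho^TH\kappa=1$, and $\nabla(\lambda^Tf)^T\kappa=z\rho^T\kappa=0$ at every dual feasible point. Thus the objectives (16) and the estimates of Case 1 apply without integrals.

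If $H$ is singular and, after a change of sign, positive semidefinite, choose $\rho$ with $H\rho=0$ and put $f^i=\frac12x^THx$ for all $i$. Then $W_i\le-\frac12x^THx\le0$ on the dual feasible set.

In both cases $x=0$, $z=0$, $y=0$ gives a properly efficient dual solution that is not primal feasible. □
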